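# Variational Bayes can have a larger critical dimension than the exact posterior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational Bayes (VB) with latent variables is often analysed through two intermediate distributions: the VB ideal posterior and its Kullback–Leibler projection, the VB bridge. We ask whether these two and the VB posterior lose their classical behaviour at the same dimension. For mixtures of overlapping, equally weighted Gaussians in $\mathbb R^p$ they do not. The means of the ideal posterior (here the exact posterior) and of the bridge have the efficient normal limit if and only if $p=o(n^{1/2})$. The VB estimator has it if and only if $p=o(n^{3/4})$. Necessity holds for all two-component mixtures and for generic mixtures with more components. Between the two thresholds, exact credible intervals can have vanishing coverage while intervals centred at the VB estimator remain valid. We compute the three biases and show that the advantage of VB is lost when the weights are unequal.

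## 1 Introduction

Variational inference replaces posterior sampling by optimization (Blei et al., 2017). Its statistical theory mostly aims to show that the result is not much worse than the posterior.

In fixed dimension this is well understood. Wang and Blei (2019) introduced the VB ideal posterior as a tool for proving variational Bernstein–von Mises theorems. Han and Yang (2019) showed that the VB estimator is efficient, although the VB variance is too small (Wang and Titterington, 2005). Pham et al. (2026) derived limit laws for overfitted mixtures.

For increasing dimension, Yan, Xu and Wang (2025) give the condition $p^3=o(n)$ for asymptotic normality of linear functionals of the VB estimator, with Gaussian mixtures as their example. Katsevich and Rigollet (2024) and Sheng et al. (2025) treat variational approximations without local latent variables, and Zhong et al. (2025) bound the Kullback–Leibler (KL) error with them. For exact posteriors, Katsevich (2025) proves Bernstein–von Mises theorems when $p^2=o(n)$. Beyond that range, Katsevich and Katsevich (2026) develop Laplace expansions and Sáenz and Sur (2026) study marginals in generalized linear models. For general Z-estimators, Lin et al. (2024) show that $p\asymp n^{1/2}$ is a barrier, and that a jackknife correction reaches $n^{2/3}$ up to logarithms. Cui and Xu (2026) study marginal likelihood when the latent variables are consistently estimable, which is not the case here.

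The argument of Yan et al. (2025) runs from the ideal posterior through the bridge to the VB posterior, and they conclude that VB shares the critical dimensions of exact Bayes. Their conditions are only sufficient, however. **Do the three distributions really have the same critical dimension?** To our knowledge this has not been asked. We answer it in their mixture model, allowing general known weights $\pi_k$:
$$
\mu_k\sim N(0,\lambda^{-1}I_p),\qquad c_i\sim \mathrm{Categorical}(\pi_1,\dots,\pi_K),\qquad x_i\mid c_i,\mu\sim N(\mu_{c_i},I_p).
$$
Under the conditions of Section 2:

1. We show that the means of the ideal posterior and of the bridge have explicit biases of order $p/n$.
2. We show that with equal weights the VB estimator has an explicit bias of order $(p/n)^2$. It is therefore efficient for $p=o(n^{3/4})$ without any correction.
3. We prove that the resulting thresholds $n^{1/2}$, $n^{1/2}$ and $n^{3/4}$ are sharp, and derive the consequences for coverage.
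4. We show that unequal weights bring the VB threshold back to $n^{1/2}$.

The exponent $3/4$ has appeared before, for modified profile likelihoods in stratified models (Sartori, 2003). Our leave-one-out argument adapts the method of El Karoui et al. (2013), and our use of the stationarity equations of the bridge follows Katsevich and Rigollet (2024).

Section 2 sets up the problem and expands the posterior mode. Section 3 treats the ideal posterior and the bridge, and Section 4 the VB posterior. Section 5 works out the two-component case, and Section 6 concludes. Complete proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Notation

The parameter $\mu=(\mu_1,\dots,\mu_K)$ lies in $\mathbb R^{p\times K}$, with the Frobenius inner product and norm. The data are i.i.d. from the mixture with means $\mu^0$. The symbol $\mathbb E$ integrates over a fresh observation $x$ from this law, with everything else held fixed. We write $\partial_vg$ for the derivative of $g$ at $\mu^0$ in direction $v$, and
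$$
\gamma=p/n,\qquad \tau=\sqrt p/n,\qquad r_n=n^{-1/2}+\gamma^2+\lambda/n .
$$

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-D})$ for every $D$. We write $X\prec a_n$, or $X=O_\prec(a_n)$, if $\|X\|\le n^\epsilon a_n$ w.o.p. for every $\epsilon>0$. Such bounds are uniform in sample indices. Constants $c>0$, and those hidden in $\lesssim$, do not depend on $n$.

For $\eta\in\mathbb R^K$ let
$$
\psi(\eta)=\log\sum_ke^{\eta_k},\qquad s=\nabla\psi,\qquad C=\nabla^2\psi=\operatorname{diag}(s)-ss^\top .
$$
Put $\eta_k(\mu;x)=\log\pi_k+\mu_k^\top x-\|\mu_k\|^2/2$. The responsibilities are $w(\mu;x)=s(\eta(\mu;x))$. Up to terms free of $\mu$, the log-likelihood and log-posterior are
$$
m(\mu;x)=\psi(\eta(\mu;x)),\qquad M_n(\mu)=\sum_im(\mu;x_i),\qquad \Psi(\mu)=M_n(\mu)-\tfrac\lambda2\|\mu\|^2 .
$$

### 2.2 The three distributions

For probability vectors $\phi_1,\dots,\phi_n\in\mathbb R^K$ let
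$$
n_k=\sum_i\phi_{ik},\qquad F(\mu,\phi)=\sum_{i,k}\phi_{ik}\{\eta_k(\mu;x_i)-\log\phi_{ik}\}.
$$
The variational log-likelihood is $\max_\phi F(\mu,\phi)=M_n(\mu)$. Hence the *VB ideal posterior* $\Pi\propto e^\Psi$ is the exact posterior. The *VB bridge* $q^\ddagger$ minimizes $\mathrm{KL}(q\|\Pi)$ over Gaussians with diagonal covariance. The *VB posterior* $q^*$ is the $\mu$-factor of a maximizer of the mean-field evidence lower bound. By conjugacy, $q^*=\prod_kN(\hat\mu_k^*,(n_k+\lambda)^{-1}I_p)$, where $(\hat\mu^*,\phi)$ maximizes
$$
F(\mu,\phi)-\frac\lambda2\|\mu\|^2-\frac p2\sum_k\log(n_k+\lambda).\tag{1}
$$

Let $\hat\mu$ maximize $\Psi$, and let $\hat\mu^\ddagger$ be the mean of $q^\ddagger$. All optimizers are global and chosen measurably.

A *relabelling* is a permutation of the components that preserves the weights. We relabel $\hat\mu$, $\hat\mu^\ddagger$ and $\hat\mu^*$ to be closest to $\mu^0$. Each draw from $\Pi$ is relabelled to be closest to $\hat\mu$, as in Marin et al. (2005). We call the resulting law the *aligned posterior* and denote its mean by $\hat\mu^\circ$.

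The following conditions are in force throughout.

- **(C1)** The number $K\ge2$ and the weights $\pi_k>0$ are fixed. The true means are distinct, and $\mu^{0\top}\mu^0$ does not depend on $n$.
- **(C2)** $2K<p\le n^{1-\epsilon_0}$ for some $\epsilon_0>0$.
- **(C3)** $n^{-c_0}\le\lambda\le c_0p$ for some $c_0>0$.

Condition (C1) fixes the overlap of the components but leaves their orientation arbitrary and unknown. Condition (C3) covers every fixed prior variance, as well as priors under which $\|\mu_k\|$ is of order one.

Let $V=-\nabla^2\mathbb E\,m(\mu^0;x)$ and $\Delta_n=V^{-1}\nabla M_n(\mu^0)/\sqrt n$. Fix any deterministic sequence of unit vectors $\alpha\in\mathbb R^{p\times K}$, and put
$$
v=V^{-1}\alpha,\qquad \sigma_\alpha^2=\langle\alpha,v\rangle .
$$
The biases will be derivatives of four functions. With $A(\mu)=\mathbb E[w(\mu;x)w(\mu;x)^\top]$ and $\bar w(\mu)=\mathbb E\,w(\mu;x)$, these are
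$$
g^\circ=-\tfrac12\log\det A,\qquad g^\ddagger=-\tfrac12\sum_k\log A_{kk},\qquad g^*=-\tfrac12\sum_k\log\bar w_k,
$$
$$
\beta(\mu)=\tfrac14\,\mathbb E\operatorname{tr}\big[\{A(\mu)^{-1}C(\eta(\mu;x))\}^2\big].
$$

Choose a $2K$-dimensional subspace of $\mathbb R^p$ containing the columns of $\mu^0$ and $\alpha$. In orthonormal coordinates adapted to it, write $\mu=(a,b)$ and $x=(y,\xi)$. We can arrange that $\mu^0=(a^0,0)$ with $a^0$ independent of $n$. Then $\xi$ is standard Gaussian and independent of $y$. The bridge remains diagonal in the original coordinates.

The score for $b$ at $\mu^0$ is $\xi w^\top$. Thus $V$ is block diagonal, with a fixed $a$-block $V_a$ and with $b$-block $b\mapsto bA(\mu^0)$. In particular $v$ has no $b$-component. Both blocks are positive definite, because exponentials with distinct slopes are linearly independent over the polynomials. We write $B=A(\mu^0)^{-1}$.

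### 2.3 Localization

**Lemma 1.** *Let $T=\nabla^3\mathbb E\,m(\mu^0;x)[v]$ and $\rho=\|\mu-\mu^0\|$. Then $\nabla\Psi(\mu^0)\prec n\sqrt\gamma$. Moreover, w.o.p. and simultaneously for all $\mu$,*
$$
\|n^{-1}\nabla^2\Psi(\mu)+V\|_{\rm op}\lesssim\sqrt\rho\,(1+\rho)^2+O_\prec(\sqrt\gamma),\tag{2}
$$
$$
\|n^{-1}\nabla^3\Psi(\mu)[v]-T\|_{\rm op}\prec\sqrt\rho\,(1+\rho)^3+\sqrt\gamma .\tag{3}
$$

**Lemma 2.** *For each $\rho>0$ there is $c>0$ such that the following holds w.o.p. If $F(\mu,\phi)\ge M_n(\mu^0)-cn$, then $\min_kn_k\ge cn$ and $\mu$ is within $\rho$ of a relabelling of $\mu^0$.*

*Proof sketch of Lemmas 1 and 2.* Both rest on the fact that no small subset of the sample carries much variance in any direction.

Fix a small $\rho_0>0$ and let $\mathcal B=\{\|\mu-\mu^0\|\le\rho_0\}$. By the two lemmas, w.o.p. we have $-\nabla^2\Psi\succeq cn$ on $\mathcal B$, and $\hat\mu$ is the unique maximizer of $\Psi$ there. Also $\hat\mu-\mu^0\prec\sqrt\gamma$. If $d(\mu)$ denotes the distance from $\mu$ to the relabellings of $\hat\mu$, the lemmas further give, w.o.p. for all $\mu$,
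$$
M_n(\mu)\le\Psi(\hat\mu)+O(p)-cn\min\{1,d(\mu)^2\}.\tag{4}
$$

### 2.4 A second-order expansion of the posterior mode

Let $\hat\mu^{(i)}$ maximize over $\mathcal B$ the log-posterior $\Psi^{(i)}$ with observation $i$ removed. Let $H=-\nabla^2\Psi(\hat\mu)$, and let $\Gamma$ be the symmetric $K\times K$ matrix of traces of the $p\times p$ blocks of $H^{-1}$.

**Lemma 3.** *We have $\hat\mu-\hat\mu^{(i)}\prec\tau$ and*
$$
(\hat\mu-\hat\mu^{(i)})^\top x_i=\Gamma\,w(\hat\mu;x_i)+O_\prec(\tau).
$$

**Lemma 4.** *Let $f(\mu;x)$ be a fixed $C^1$ function of $(\mu^\top x,\mu^\top\mu,a,y)$ with polynomially bounded gradient, and let $\mathbb P_n$ be the empirical measure. Then*
$$
\frac1n\sum_if(\hat\mu^{(i)};x_i)=\mathbb Ef(\hat\mu;x)+(\mathbb P_n-\mathbb E)f(\mu^0;\cdot)+o_P(n^{-1/2}).
$$

**Theorem 1.** *The posterior mode satisfies*
$$
\langle\alpha,\hat\mu-\mu^0\rangle=\frac{\langle\alpha,\Delta_n\rangle}{\sqrt n}-\frac\lambda n\langle v,\mu^0\rangle+\gamma^2\,\partial_v\beta+o_P(r_n).\tag{5}
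$$
*Moreover, $\mathbb P_nw(\hat\mu;\cdot)=\pi+O_P(r_n)$.*

*Proof sketch of Theorem 1.* The fitted logits of an observation are perturbed in two ways. The observation pulls them towards its own responsibilities (Lemma 3), and the other observations add Gaussian noise with covariance close to $\hat b^\top\hat b$. The two effects cancel at order $\gamma$. The score equation for $b$ determines what is left.

**Remark 1.** The cancellation has a statistical explanation. For every fixed $a$, the likelihood in $b$ is that of a correctly specified mixture for the $\xi_i$, with known weights $w((a,0);x_i)$ and true value $b=0$. Maximizing over $b$ therefore adds half a likelihood ratio statistic, which is about $Kp/2$ whatever $a$ is. The function $\beta$ plays the role of its Bartlett correction.

## 3 The VB ideal posterior and the VB bridge

Integrating over $b$, instead of maximizing, introduces a volume factor that does depend on $a$. For $\Pi$ this is the determinant in the Laplace formula of Tierney and Kadane (1986). The bridge sees only the diagonal of the same matrix.

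**Theorem 2.** *We have*
$$
\langle\alpha,\hat\mu^\circ-\hat\mu\rangle=\gamma\,\partial_vg^\circ+O_\prec(\gamma^{5/4}+n^{-1}),\qquad
\langle\alpha,\hat\mu^\ddagger-\hat\mu\rangle=\gamma\,\partial_vg^\ddagger+O_\prec(\gamma^{5/4}+n^{-1}).
$$
*The variance of $\langle\alpha,\mu\rangle$ is $O_P(1/n)$ under both the aligned posterior and the bridge.*

*Proof sketch of Theorem 2.* Under either law, $\nabla\Psi$ has mean zero up to a negligible error. Expanding this identity expresses the shift of the mean through the second moment, which a second integration by parts identifies.

## 4 The critical dimension of the VB posterior

The VB posterior has its own volume factor, the last term of (1). This term is known to drive the emptying of redundant components (Watanabe and Watanabe, 2006). It depends only on the counts $n_k$, whose sum is fixed, and it is stationary when they are equal.

**Theorem 3.** *For any weights, $n_k/n\to\pi_k$ in probability and*
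$$
\langle\alpha,\hat\mu^*-\hat\mu\rangle=\gamma\,\partial_vg^*+o_P(\gamma).
$$
*If the weights are equal, then $\|\hat\mu^*-\hat\mu\|=O_P(\gamma r_n)$, and consequently*
$$
\langle\alpha,\hat\mu^*-\mu^0\rangle=\frac{\langle\alpha,\Delta_n\rangle}{\sqrt n}-\frac\lambda n\langle v,\mu^0\rangle+\Big(\frac pn\Big)^2\partial_v\beta+o_P(r_n).
$$

*Proof sketch of Theorem 3.* The VB estimator solves the equations of the mode with $\pi_k$ multiplied by $\exp[-p/\{2(n_k+\lambda)\}]$. With equal weights, the imbalance of these factors is bounded by $\gamma$ times the imbalance of the counts, and this bound can be fed back into itself.

To obtain sharp thresholds we need the biases to be nonzero. Let $G$ be the Gram matrix of the differences $\mu_k^0-\mu_K^0$, $k<K$.

**Proposition 1.** *Suppose $G$ is positive definite.*

1. *$\nabla g^*(\mu^0)=0$ if and only if the weights are equal.*
2. *With equal weights, $\nabla g^\circ(\mu^0)$, $\nabla g^\ddagger(\mu^0)$ and $\nabla\beta(\mu^0)$ are all nonzero when $K=2$. For $K\ge3$ they are nonzero for all $G$ outside a relatively closed, Lebesgue-null subset of the positive definite cone.*

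Say that an estimator $\tilde\mu$ has the *classical limit* if $\sqrt n\langle\alpha,\tilde\mu-\mu^0\rangle/\sigma_\alpha$ converges in law to $N(0,1)$ for every sequence of unit vectors $\alpha$. This is the conclusion of Corollary 2 of Yan et al. (2025).

**Corollary 1 (Critical dimensions).** *Let $\lambda=o(\sqrt n)$. Suppose that the weights are equal and the three gradients in Proposition 1(2) are nonzero. Then:*

1. *each of $\hat\mu^\circ$ and $\hat\mu^\ddagger$ has the classical limit if and only if $p=o(n^{1/2})$;*
2. *$\hat\mu^*$ has the classical limit if and only if $p=o(n^{3/4})$.*

*Sufficiency needs no assumption on the gradients. If instead the weights are unequal and $G$ is positive definite, then $\hat\mu^*$ has the classical limit if and only if $p=o(n^{1/2})$.*

**Corollary 2 (Coverage).** *Let the weights be equal, $\lambda=o(\sqrt n)$ and $n^{1/2}\ll p\ll n^{3/4}$. Consider equal-tailed intervals for $\langle\alpha,\mu\rangle$ of level $2\Phi(z)-1$, where $\Phi$ is the standard normal distribution function and $z>0$ is fixed.*

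1. *If $\partial_vg^\circ$ is bounded away from zero, the credible interval of the aligned exact posterior has coverage tending to zero. The same holds for the bridge, with $g^\ddagger$ in place of $g^\circ$.*
2. *The VB credible interval has coverage $2\Phi(z\sqrt K/\sigma_\alpha)-1+o(1)$, which is bounded away from zero.*
3. *The interval $\langle\alpha,\hat\mu^*\rangle\pm z\langle\alpha,\{-\nabla^2\Psi(\hat\mu^*)\}^{-1}\alpha\rangle^{1/2}$ has coverage tending to $2\Phi(z)-1$.*

**Remark 2.** By Theorem 3, the covariance of $q^*$ is asymptotically the inverse complete-data information, as Han and Yang (2019) found in fixed dimension. That of the bridge is asymptotically $\operatorname{diag}(V)^{-1}/n$ (Appendix F). The two differ, since $A_{kk}(\mu^0)<\pi_k$. So the conclusion of Theorem 5(2) of Yan et al. (2025), which gives $q^*$ the covariance of the bridge, does not hold for overlapping mixtures. Our proofs use none of their results.

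## 5 An application to two-component mixtures

Let $K=2$ with equal weights, and write $\mu_1^0-\mu_2^0=2\theta u$ with $\|u\|=1$ and $\theta>0$. Consider the contrast $\vartheta(\mu)=u^\top(\mu_1-\mu_2)/2$, whose true value is $\theta$. For $Y\sim N(\theta,1)$ put
$$
f_1(t)=E\tanh^2(tY),\qquad f_2(t)=E\operatorname{sech}^4(tY),\qquad \mathcal I=1-E\{Y^2\operatorname{sech}^2(\theta Y)\}.
$$
Below, $f_1$, $f_2$ and their derivatives are evaluated at $t=\theta$.

**Corollary 3.** *Let $\lambda=o(\sqrt n)$ and $0\le\kappa<\infty$. If $p/n^{1/2}\to\kappa$, then*
$$
\sqrt n\{\vartheta(\hat\mu^\circ)-\theta\}\Rightarrow N\Big(-\frac{\kappa f_1'}{2\mathcal If_1},\frac1{\mathcal I}\Big),\qquad
\sqrt n\{\vartheta(\hat\mu^\ddagger)-\theta\}\Rightarrow N\Big(-\frac{\kappa f_1'}{\mathcal I(1+f_1)},\frac1{\mathcal I}\Big).
$$
*If $p/n^{3/4}\to\kappa$, then*
$$
\sqrt n\{\vartheta(\hat\mu^*)-\theta\}\Rightarrow N\Big(\frac{\kappa^2}{4\mathcal I}\Big(\frac{f_2}{f_1^2}\Big)',\frac1{\mathcal I}\Big).
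$$

Since $f_1'>0>f_2'$, all three estimators underestimate the contrast when $\kappa>0$. Since $f_1<1$, the bridge is less biased than the exact posterior. At $p\asymp\sqrt n$, each of the two approximation steps therefore reduces the bias, and the second removes it.

Tuning the prior variance within (C3) cannot repair the exact posterior. By (5), the prior adds $-2\theta\lambda/(n\mathcal I)$ to the bias, and this term has the same sign.

## 6 Conclusion

For overlapping Gaussian mixtures with equal weights, the VB estimator keeps its efficient normal limit up to dimension $n^{3/4}$. The exact posterior mean and the mean of the bridge lose it at $n^{1/2}$. An argument that transfers accuracy from either of them to the VB posterior therefore cannot reach the true range of VB.

The comparison concerns linear functionals, centred Gaussian priors and global optimizers, and it is asymptotic at fixed separation. We have not determined whether the exceptional set in Proposition 1 is empty. Unknown weights or covariances, and dimensions proportional to $n$, also remain to be studied.

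## Appendix

We use Hoeffding's and Bernstein's inequalities, standard net arguments, and two Gaussian facts (see Vershynin, 2018). First, a $j\times p$ standard Gaussian matrix has operator norm above $\sqrt j+\sqrt p+z$ with probability at most $e^{-z^2/2}$. Second, by the Hanson–Wright inequality, $\zeta^\top M\zeta-\operatorname{tr}M\prec\|M\|$ for a standard Gaussian vector $\zeta$ and a deterministic matrix $M$. In particular $\max_i\|x_i\|^2\prec p$.

### A Proof of Lemma 1

For $u\in\mathbb R^{p\times K}$ put $|u|_x=\|u\|+\|u^\top x\|$ and $|u|_i=|u|_{x_i}$. The derivatives of $\psi$ are bounded and $\eta$ is quadratic in $\mu$, so
$$
|\nabla^jm(\mu;x)[u_1,\dots,u_j]|\lesssim(1+\rho)^j\prod_{l\le j}|u_l|_x,\qquad1\le j\le4.\tag{6}
$$

We claim that w.o.p., for all $u$ and all $t_1,\dots,t_n\in[0,1]$ with average $\bar t$,
$$
\frac1n\sum_it_i|u|_i^2\lesssim(\bar t+\gamma)^{1/2}\|u\|^2.\tag{7}
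$$
Apply the norm bound to the noise vectors indexed by each set $I$ of size $j$, with $z^2=2j\log(en/j)+2\sqrt n$. By a union bound, with probability at least $1-ne^{-\sqrt n}$, every $I$ satisfies
$$
\sum_{i\in I}|u|_i^2\lesssim\big(p+\sqrt{n|I|}\big)\|u\|^2 .
$$
Taking $I$ to index the $\lceil n\bar t\rceil$ largest terms proves (7).

Now let $\mu=\mu^0$ and fix a unit vector $u$. By (6), $\nabla m[u]$ is sub-Gaussian, with mean zero, and $\nabla^2m[u,u]$ is sub-exponential. The variable $\nabla^3m[v,u,u]\mathbf 1\{|v|_x\le\log n\}$ has sub-exponential norm $O(\log n)$. This truncation is inactive on the sample w.o.p., and it changes the expectation by $O(n^{-D})$ for every $D$. A union bound over a net of size $e^{O(p)}$, together with $\lambda\lesssim p$, gives all three assertions at $\mu^0$.

For $\rho\le1$ and $j=2,3$, inequality (6) bounds the increment of $\nabla^jm(\cdot;x_i)[u_1,\dots,u_j]$ between $\mu^0$ and $\mu$ by a constant times $t_i\prod_l|u_l|_i$, where $t_i=\min\{1,|\mu-\mu^0|_i\}$. By (7) with unit weights, $\bar t\lesssim\rho$. A second use of (7), together with $\max_i|v|_i\prec1$, gives (2) and (3). For $\rho>1$ they follow directly from (6) and (7). ∎

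### B Proof of Lemma 2

For nonempty $S\subseteq\{1,\dots,K\}$ let $m_S=\log\sum_{k\in S}e^{\eta_k}$. On a ball $\|\mu\|\le R$ these variables are uniformly sub-Gaussian, and by (7) their empirical means are uniformly Lipschitz in $\mu$. Since $p=o(n)$, a net argument shows that for fixed $R$ and $\epsilon>0$, w.o.p.,
$$
\sup_{\|\mu\|\le R}|(\mathbb P_n-\mathbb E)m_S(\mu;\cdot)|\le\epsilon.\tag{8}
$$
If $S$ is a proper subset, Jensen's inequality gives
$$
\mathbb E\,m_S(\mu;x)-\mathbb E\,m(\mu^0;x)\le\log\sum_{k\in S}\pi_k\le-\min_k\pi_k.\tag{9}
$$

Let $\bar x_k=\sum_i\phi_{ik}x_i/n_k$, with $\bar x_k=0$ if $n_k=0$. Then
$$
F(\mu,\phi)=\sum_k\frac{n_k}2\big(\|\bar x_k\|^2-\|\mu_k-\bar x_k\|^2\big)-\sum_i\mathrm{KL}(\phi_i\|\pi).
$$
By Cauchy–Schwarz and (7), $n_k\|\bar x_k\|^2\lesssim n(n_k/n+\gamma)^{1/2}$. Fix a small $t<1/K$ and let $S=\{k:n_k>tn\}$.

*Case 1: $S$ is proper.* Move all the mass outside $S$ to the largest class, obtaining $\phi'$ with class means $\bar x'$. This changes $F(\bar x,\phi)$ by $O(n\sqrt{t+\gamma})$, for three reasons:

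- The deleted terms $n_k\|\bar x_k\|^2$ obey this bound.
- The receiving class has size at least $n/K$. Its size changes by $O(tn)$, and its weighted sum of observations, of norm $O(n)$, changes by $O(n\sqrt t)$.
- The function $z\log z$ is $\frac12$-Hölder on $[0,1]$.

Also $\|\bar x'\|^2\lesssim1/t$ and $F(\bar x',\phi')\le n\mathbb P_nm_S(\bar x';\cdot)$. For $t$ small enough, (8) and (9) give $F(\mu,\phi)\le M_n(\mu^0)-n\min_k\pi_k/2$. This case is therefore excluded when $c$ is small.

*Case 2: all $n_k>tn$.* Then $\|\bar x\|^2\lesssim1/t$ and
$$
F(\mu,\phi)\le M_n(\bar x)-tn\|\mu-\bar x\|^2/2 .
$$
By (8), $\{M_n(\mu^0)-M_n(\bar x)\}/n$ is within $2\epsilon$ of the KL divergence between the mixtures with means $\mu^0$ and $\bar x$. This divergence is bounded below by a positive constant when $\bar x$ is at distance at least $\rho/2$ from all relabellings of $\mu^0$. Indeed, a rotation places both configurations in $\mathbb R^{2K}$, where compactness and the identifiability of Gaussian mixtures apply. For small $\epsilon$ and $c$, it follows that $\bar x$ is within $\rho/2$ of a relabelling and that $\|\mu-\bar x\|\le\rho/2$. ∎

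### C Proof of Lemma 3

On $\mathcal B$, one observation contributes $O_\prec(\sqrt p)$ to the gradient and $O_\prec(p)$ to the operator norm of the Hessian. Removing one or two observations thus preserves strong concavity and an interior maximizer, w.o.p. Each removal moves the maximizer by $O_\prec(\tau)$.

Put $\delta=\hat\mu-\hat\mu^{(i)}$ and $H_i=-\nabla^2\Psi^{(i)}(\hat\mu^{(i)})$. Expanding the score equation and using (6) and (7) gives, for every $u$,
$$
\langle u,H_i\delta\rangle=\sum_lw_l(\hat\mu;x_i)\,u_l^\top(x_i-\hat\mu_l)+O\big(n\|\delta\|^2\max_{j\ne i}|u|_j\big).
$$
Take $u=H_i^{-1}(x_ie_k^\top)$, so that the left side is $\delta_k^\top x_i$ and $u\prec\tau$.

The matrix $H_i$ is independent of $x_i$. For $j\ne i$, the quantity $u_l^\top x_j$ is a linear form in $x_i$ whose coefficient vector is independent of $x_i$ and is $O_\prec(\tau)$. Hence $\max_{j\ne i}|u|_j\prec\tau$. Since $n\tau^2=\gamma$, the remainder is $O_\prec(\tau)$, and so is $u_l^\top\hat\mu_l$.

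Each block of $H_i^{-1}$ has Frobenius norm $O(\tau)$. The Hanson–Wright inequality therefore gives $u_l^\top x_i=\Gamma^{(i)}_{kl}+O_\prec(\tau)$, where $\Gamma^{(i)}$ is formed from $H_i$ as $\Gamma$ is from $H$.

It remains to compare $\Gamma^{(i)}$ with $\Gamma$. We have
$$
\nabla^2m=J^\top CJ-\operatorname{diag}(w)\otimes I_p,\qquad Ju=\big(u_k^\top(x-\mu_k)\big)_{k\le K},
$$
and $J$ has rank at most $K$. So the Hessian of observation $j$ has nuclear norm $O_\prec(p)$, and its increment between $\hat\mu^{(i)}$ and $\hat\mu$ has nuclear norm $O_\prec(p|\delta|_j)$. By (7), $\sum_j|\delta|_j\prec n\tau$. Hence $H-H_i$ has nuclear norm $O_\prec(p^{3/2})$, and $\Gamma-\Gamma^{(i)}\prec p^{3/2}/n^2\le\tau$. ∎

### D Proof of Lemma 4

The argument is a stability bound of the kind used for cross-validation (Kale et al., 2011; Bayle et al., 2020). By the Gaussian moment bounds, $\mu\mapsto f(\mu;\cdot)$ is Lipschitz from $\mathcal B$ to $L^2$, uniformly in $n$. Let
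$$
X_i=f(\hat\mu^{(i)};x_i)-f(\mu^0;x_i)-\mathbb E\{f(\hat\mu^{(i)};x)-f(\mu^0;x)\}.
$$
Define $X_i^j$ in the same way, using the maximizer $\hat\mu^{(ij)}$ over $\mathcal B$ with both $i$ and $j$ removed.

Both $X_i$ and $X_i^j$ integrate to zero in $x_i$, and $X_i^j$ does not depend on $x_j$. Writing $E$ for expectation over the sample, we get for $i\ne j$
$$
E[X_iX_j]=E[(X_i-X_i^j)(X_j-X_j^i)].
$$
Since $\mathcal B$ is bounded, the estimates of Appendix C also hold in $L^2$. Thus, for every $\epsilon>0$,
$$
E\Big(\frac1n\sum_iX_i\Big)^2\lesssim\frac1n\max_iE\|\hat\mu^{(i)}-\mu^0\|^2+\max_{i\ne j}E\|\hat\mu^{(i)}-\hat\mu^{(ij)}\|^2\lesssim n^\epsilon\tau^2 .
$$
This is $o(1/n)$ for small $\epsilon$, by (C2). Finally, $\mathbb Ef(\hat\mu^{(i)};x)-\mathbb Ef(\hat\mu;x)\prec\tau$. ∎

### E Proof of Theorem 1

Write $\approx$ for equality up to $o_P(r_n)$. By (C2), terms that are $O_\prec(\tau+\gamma^{9/4})$ are $\approx0$. Put
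$$
Q=\hat b^\top\hat b,\qquad \hat w_i=w(\hat\mu;x_i),\qquad \hat\eta_i=\eta(\hat\mu;x_i),\qquad \eta_i=\eta(\hat\mu^{(i)};x_i).
$$
When a function is polynomial in $\Gamma$, we apply Lemma 4 separately to each of its finitely many coefficients.

*Step 1: leading orders.* By (2),
$$
\|H/n-V\|_{\rm op}\prec\gamma^{1/4},\qquad \hat\mu-\mu^0=\Delta_n/\sqrt n+O_\prec(\gamma^{3/4}).
$$
The $b$-block of $\Delta_n/\sqrt n$ is $ZB$, where $Z=n^{-1}\sum_i\xi_iw(\mu^0;x_i)^\top$. Given the $y_i$, the $p-2K$ rows of $Z$ are independent centred Gaussians with covariance $n^{-1}\{A(\mu^0)+O_\prec(n^{-1/2})\}$. Hence $Z^\top Z=\gamma A(\mu^0)+O_\prec(\tau)$. Together with the block form of $V$, this gives
$$
\Gamma=\gamma B+O_\prec(\gamma^{5/4}+\tau),\qquad Q=\gamma B+O_\prec(\gamma^{5/4}+\tau).\tag{10}
$$
In particular, both matrices may be replaced by $\gamma B$ in any term that is quadratic in $(\Gamma,Q)$.

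*Step 2: the effect of an observation on its own fit.* Lemma 3 gives $\hat\eta_i=\eta_i+\Gamma s(\hat\eta_i)+O_\prec(\tau)$. For symmetric $M$ let $\Lambda_M=\frac12s^\top Ms$, and define
$$
\psi_\Gamma=\psi+\Lambda_\Gamma+\tfrac12s^\top\Gamma C\Gamma s .
$$
Its gradient is $s+C\Gamma s+C\Gamma C\Gamma s+\frac12\nabla^3\psi[\Gamma s,\Gamma s]$, and $\nabla^2\Lambda_\Gamma=C\Gamma C+\nabla^3\psi[\Gamma s]$. Iterating the relation for $\hat\eta_i$ and expanding therefore gives
$$
\hat w_i=\nabla\psi_\Gamma(\eta_i)+O_\prec(\gamma^3+\tau),\qquad
C(\hat\eta_i)=(\nabla^2\psi_\Gamma-C\Gamma C)(\eta_i)+O_\prec(\gamma^2+\tau).\tag{11}
$$

*Step 3: the difference $Q-\Gamma$.* Let $\hat A=n^{-1}\sum_i\hat w_i\hat w_i^\top$ and $\hat C=n^{-1}\sum_iC(\hat\eta_i)$. The score equation for $b$ reads
$$
\frac1n\sum_i\xi_i\hat w_i^\top=\hat b\,\Big(\hat A+\hat C+\frac\lambda nI_K\Big).
$$
By Lemma 3 and $y_i\prec1$, we have $\hat b^\top\xi_i=z_i+\Gamma\hat w_i+O_\prec(\tau)$, where $z_i=\hat b^{(i)\top}\xi_i\prec1$. Multiplying the score equation by $\hat b^\top$ gives
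$$
(Q-\Gamma)\hat A\approx\frac1n\sum_iz_i\hat w_i^\top-Q\hat C .
$$

Apply (11) and Lemma 4 to both terms on the right. In the first, the term $\mathbb P_n-\mathbb E$ vanishes, because $b^\top\xi=0$ at $\mu^0$. In the second, it is $O_P(n^{-1/2})$ and is multiplied by $Q=o_P(1)$. With all functions evaluated at $\eta(\hat\mu;x)$, Gaussian integration by parts in $\xi$ gives
$$
\frac1n\sum_iz_i\hat w_i^\top\approx\mathbb E\big[\hat b^\top\xi\,(\nabla\psi_\Gamma)^\top\big]=Q\,\mathbb E\nabla^2\psi_\Gamma,\qquad
Q\hat C\approx Q\,\mathbb E[\nabla^2\psi_\Gamma-C\Gamma C].
$$
Subtract, and use (10) and $\hat A=B^{-1}+o_P(1)$. The result is
$$
Q-\Gamma\approx\gamma^2BWB,\qquad W=\mathbb E\,(CBC)(\eta(\mu^0;x)).\tag{12}
$$

*Step 4: the cancellation.* Let $\operatorname{dg}Q$ be the vector of diagonal entries of $Q$, and write $\eta(a;y)=\eta((a,0);x)$. Then
$$
\eta(\hat\mu;x)=\eta(\hat a;y)+\hat b^\top\xi-\tfrac12\operatorname{dg}Q .
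$$
Averaging a function of this vector over $\xi$ applies the operator $P_Q=e^{L_Q}$, where
$$
L_Qf=\tfrac12\operatorname{tr}(Q\nabla^2f)-\tfrac12(\operatorname{dg}Q)^\top\nabla f .
$$
If all derivatives of $f$ of positive order are bounded, Taylor's formula for $t\mapsto P_{tQ}f$ gives
$$
P_Qf=f+L_Qf+\tfrac12L_Q^2f+O(\|Q\|^3)
$$
uniformly in the argument. The same holds for gradients, since these operators commute with $\nabla$.

From $C=\operatorname{diag}(s)-ss^\top$ we obtain the key identity
$$
L_Q\psi=-\Lambda_Q.\tag{13}
$$
Differentiating it gives $L_Bs=-CBs$. The product rule then gives $L_B\Lambda_B=\frac12\operatorname{tr}\{(BC)^2\}-s^\top BCBs$. Therefore, by (10) and (12), uniformly in the argument,
$$
\begin{aligned}
\nabla P_Q\psi_\Gamma&\approx\nabla\Big\{\psi-\Lambda_{Q-\Gamma}-\tfrac12L_Q\Lambda_Q+L_Q\Lambda_\Gamma+\tfrac12s^\top\Gamma C\Gamma s\Big\}\\
&\approx\nabla(\psi+\gamma^2\chi),\qquad\text{where }\ \chi=\tfrac14\operatorname{tr}\{(BC)^2\}-\tfrac12s^\top BWBs .
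\end{aligned}
$$

*Step 5: the score equation for $a$.* Let $t:\mathbb R^{2K}\to\mathbb R^K$ be affine. By (11), Lemma 4 and Step 4,
$$
\frac1n\sum_it(y_i)^\top\hat w_i\approx(\mathbb P_n-\mathbb E)\{t(y)^\top w(\mu^0;x)\}+\mathbb E\big[t(y)^\top\nabla(\psi+\gamma^2\chi)(\eta(\hat a;y))\big].\tag{14}
$$
By linearity, the coefficients of $t$ may be random and $O_P(1)$.

Take $t_k(y)=h_k^\top(y-\hat a_k)$, with $h$ running through a basis of $\mathbb R^{2K\times K}$. By the score equation, the left side of (14) is $\lambda\langle h,\hat a\rangle/n$. Since $\hat a\to a^0$ in probability, we obtain
$$
\{V_a+o_P(1)\}(\hat a-a^0)\approx\frac1n\nabla_aM_n(\mu^0)-\frac\lambda na^0+\gamma^2\,\nabla_a\mathbb E\chi(\eta(a;y))\big|_{a=a^0}.
$$
The last gradient equals $\nabla_a\beta(\mu^0)$. Indeed, differentiating $C$ in the definition of $\beta$ gives the derivative of the first term of $\mathbb E\chi$. Differentiating $A^{-1}$ gives $-\frac12\operatorname{tr}(BWB\,\partial_hA)$, which is the derivative of the second.

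This proves (5), and it shows that $\hat a-a^0=O_P(r_n)$. Taking $t$ constant in (14) now gives the last assertion of the theorem. ∎

### F Proof of Theorem 2

Let $\nu$ be either $\Pi(\cdot\mid\mathcal B)$ or $q^\ddagger$, and put $\delta=\mu-\hat\mu$. All statements below hold w.o.p. We first show that
$$
E_\nu\|\delta\|^j\prec\gamma^{j/2}\quad\text{for each fixed }j>0,\qquad E_\nu\nabla\Psi=O(e^{-cn}).\tag{15}
$$

*Step 1: the ideal posterior.* Integrating over a cube of side $1/n$ around $\hat\mu$ gives $\int e^\Psi\ge e^{\Psi(\hat\mu)-O(p\log n)}$. By (C3), $\int(1+\|\mu\|^2)e^{-\lambda\|\mu\|^2/2}d\mu\le e^{O(p\log n)}$. So by (4), the region $\{d(\mu)\ge\rho_0/4\}$ contributes $O(e^{-cn})$ to the mass and to the first two moments of $\Pi$. By symmetry under relabelling, the aligned posterior and $\nu$ have the same mean and variance up to $O(e^{-cn})$.

Integrate by parts with a smooth cutoff supported in $\mathcal B$ and equal to one on the ball of half the radius. For affine vector fields $X$ that are $O(1)$ on $\mathcal B$, this gives
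$$
E_\nu\{\langle X,\nabla\Psi\rangle+\operatorname{div}X\}=O(e^{-cn}).\tag{16}
$$
Next, the field $e^\Psi\|\delta\|^{2j}\delta$ points outward on $\partial\mathcal B$. The divergence theorem and strong concavity give
$$
cn\,E_\nu\|\delta\|^{2j+2}\le(Kp+2j)\,E_\nu\|\delta\|^{2j}.
$$
These two displays prove (15).

The Brascamp–Lieb (1976) inequality states that, under a density proportional to $e^\Psi$ on a convex set where $-\nabla^2\Psi\succeq cn$, unit linear functionals have variance at most $1/(cn)$. This is the required variance bound.

*Step 2: the bridge.* The law $q^\ddagger=N(\hat\mu^\ddagger,D)$ maximizes $E_q\Psi+\frac12\log\det D$. By (2), the candidate $N(\hat\mu,I/n)$ attains at least $\Psi(\hat\mu)-O(p\log n)$. By (C3), $\frac12\log\det D-\frac\lambda2\operatorname{tr}D\lesssim p\log n$. Hence (4) gives
$$
E_\nu\min\{1,d(\mu)^2\}\le\kappa^2\quad\text{for some }\kappa^2\asymp\gamma\log n .
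$$

By Markov's inequality, the ball of radius $2\kappa$ around some relabelling $\mu'$ of $\hat\mu$ has $\nu$-mass at least $3/(4K!)$. With $t=\kappa^{-2}$, it follows that
$$
c\le E_\nu e^{-t\|\mu-\mu'\|^2}=\prod_{j=1}^{Kp}(1+2tD_{jj})^{-1/2}\exp\Big\{-\frac{t(\hat\mu^\ddagger-\mu')_j^2}{1+2tD_{jj}}\Big\}.
$$
This forces $\operatorname{tr}D\lesssim\kappa^2$, and then $\|\hat\mu^\ddagger-\mu'\|^2\lesssim\kappa^2$. Our labelling convention makes $\mu'=\hat\mu$. The higher moments in (15) follow because $\nu$ is Gaussian.

The stationarity equations for the mean and the variances are
$$
E_\nu\nabla\Psi=0,\qquad D^{-1}=-\operatorname{diag}(E_\nu\nabla^2\Psi).
$$
The first completes (15). The second, with (2), gives
$$
\|nD-\operatorname{diag}(V)^{-1}\|_{\rm op}\prec\gamma^{1/4},\tag{17}
$$
and hence the variance bound.

*Step 3: the mean.* By (2) and (15), the remainder $\mathcal R=n^{-1}\nabla\Psi(\mu)+V\delta$ is $O_\prec(\gamma^{3/4})$ in $L^2(\nu)$. Thus $E_\nu\delta\prec\gamma^{3/4}$. Also $Hv/n-\alpha\prec\sqrt\gamma$, by (2) at $\mu^0$ and (3) along the segment from $\mu^0$ to $\hat\mu$.

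Expand $\langle v,\nabla\Psi(\mu)\rangle$ to second order around $\hat\mu$ and take $\nu$-expectations. By (3), (15) and the two bounds just obtained,
$$
\langle\alpha,E_\nu\delta\rangle=\tfrac12E_\nu\langle\delta,T\delta\rangle+O_\prec(\gamma^{5/4}).\tag{18}
$$

*Step 4: the traces.* By (13),
$$
\mathbb E\,m((a,b);x)=\mathbb E\,m((a,0);x)-\tfrac12\operatorname{tr}\{A((a,0))\,b^\top b\}+O(\|b\|^4).
$$
Hence $V$ and $T$ differ from $A(\mu^0)\otimes I_p$ and $-\partial_vA\otimes I_p$, respectively, by operators of bounded rank and bounded norm. This description does not depend on the orthonormal coordinates of $\mathbb R^p$.

For the ideal posterior, apply (16) with $X=V^{-1}T\delta$. This gives
$$
E_\nu\langle\delta,T\delta\rangle=\frac{\operatorname{tr}(V^{-1}T)}n+O_\prec(\gamma^{5/4})=-\gamma\operatorname{tr}(B\,\partial_vA)+O_\prec(\gamma^{5/4}+n^{-1}).
$$

For the bridge, $E_\nu\langle\delta,T\delta\rangle=\operatorname{tr}(TD)+O_\prec(\gamma^{3/2})$. The absolute values of the diagonal entries of an operator sum to at most its nuclear norm. So (17) gives
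$$
\operatorname{tr}(TD)=-\gamma\sum_k\frac{\partial_vA_{kk}}{A_{kk}(\mu^0)}+O_\prec(\gamma^{5/4}+n^{-1}).
$$
Substituting these into (18) proves the theorem. ∎

### G Proof of Theorem 3

Comparing the maximum of (1) with its value at $\mu^0$ and the true responsibilities gives $F(\hat\mu^*,\phi)\ge M_n(\mu^0)-O(p\log n)$. By Lemma 2, w.o.p. $\hat\mu^*\in\mathcal B$ and $n_k\ge cn$. The stationarity equations are
$$
\phi_i=s(\eta(\hat\mu^*;x_i)+t),\qquad t_k=-\frac p{2(n_k+\lambda)},\qquad\sum_i\phi_{ik}(x_i-\hat\mu_k^*)=\lambda\hat\mu_k^* .
$$
Therefore, for every $u$,
$$
\langle u,\nabla\Psi(\hat\mu^*)\rangle=\sum_{i,k}u_k^\top(x_i-\hat\mu_k^*)\{w_k(\hat\mu^*;x_i)-\phi_{ik}\}.\tag{19}
$$

Let $\omega=\max_kt_k-\min_kt_k\lesssim\gamma$. Adding a constant to all logits does not change $s$, so $\|\phi_i-w(\hat\mu^*;x_i)\|\lesssim\omega$. Then (19), (7) and strong concavity give $\|\hat\mu^*-\hat\mu\|\lesssim\omega$. By (7) and the last assertion of Theorem 1,
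$$
\max_k|n_k/n-\pi_k|\lesssim\omega+O_P(r_n).\tag{20}
$$

In particular $t_k=-\gamma/(2\pi_k)+o_P(\gamma)$. Take $u=v$ in (19) and divide by $n$. By (2), the left side is $-\langle\alpha,\hat\mu^*-\hat\mu\rangle+o_P(\gamma)$. On the right side,
$$
\phi_i-w(\hat\mu^*;x_i)=C(\eta(\mu^0;x_i))\,t+O\big(\gamma^2+\gamma|\hat\mu^*-\mu^0|_i\big).
$$
By (7) and the law of large numbers, the right side is $-t^\top\partial_v\bar w+o_P(\gamma)=-\gamma\,\partial_vg^*+o_P(\gamma)$. This proves the first expansion.

If the weights are equal, the formula for $t_k$ and (20) give
$$
\omega\lesssim\gamma\max_k|n_k/n-1/K|\lesssim\gamma\omega+O_P(\gamma r_n).
$$
Since $\gamma\to0$, we get $\omega=O_P(\gamma r_n)$. The same bound holds for $\|\hat\mu^*-\hat\mu\|$, and (5) completes the proof. ∎

### H Proof of Proposition 1

(1) With equal weights, $\nabla g^*(\mu^0)$ is proportional to the gradient of $\sum_k\bar w_k\equiv1$, so it vanishes. Otherwise let $z=(1/\pi_k)_{k\le K}$, a nonconstant vector. Since $G$ is positive definite, there is $u\in\mathbb R^p$ such that $u^\top\mu_k^0-z_k$ does not depend on $k$. Translating every mean in direction $u$ changes $\bar w$ at rate $-\mathbb E[C]z$. It therefore changes $g^*$ at rate $\frac12z^\top\mathbb E[C]z>0$.

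(2) Let $K=2$ and $h=(u,-u)$, in the notation of Section 5. Along $\mu^0+(t-\theta)h$, the matrix $A$ has eigenvalues $1/2$ and $f_1(t)/2$, and diagonal entries $\{1+f_1(t)\}/4$. Up to additive constants,
$$
g^\circ=-\tfrac12\log f_1,\qquad g^\ddagger=-\log(1+f_1),\qquad\beta=f_2/(4f_1^2).\tag{21}
$$
All three have strictly negative derivatives at $t=\theta$.

For general $K$, choose a point $o$ equidistant from the true means and set $h_k=\mu_k^0-o$. Along $\mu^0+th$, the logit differences $\zeta=(\eta_k-\eta_K)_{k<K}$ are multiplied by $1+t$. At $t=0$,
$$
\zeta\sim\frac1K\sum_{l=1}^KN\big(Ge_l-\tfrac12\operatorname{dg}G,\;G\big),\qquad e_K:=0 .
$$
Each of $\partial_hg^\circ$, $\partial_hg^\ddagger$ and $\partial_h\beta$ is a rational function, with nonvanishing denominator, of expectations of fixed functions of $\zeta$ with at most linear growth. Each is therefore real analytic in $G$ on the positive definite cone, which is connected. It suffices to find one $G$ at which all three are nonzero.

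Take a regular simplex with edge $\epsilon$. By symmetry, along the path,
$$
A=K^{-2}\mathbf 1\mathbf 1^\top+S(t)\,(I_K-K^{-1}\mathbf 1\mathbf 1^\top),\qquad S(t)=\frac{\mathbb E\|w-\mathbf 1/K\|^2}{K-1}.
$$
Since $C\mathbf 1=0$, we also have $\beta=R(t)/\{4S(t)^2\}$, where $R(t)=\mathbb E\operatorname{tr}C^2$. As $\epsilon\to0$, Taylor expansion in $\zeta$ gives
$$
S(0)\asymp\epsilon^2,\qquad S'(0)=2S(0)+O(\epsilon^3),\qquad R(0)\to\frac{K-1}{K^2},\qquad R'(0)=O(\epsilon).
$$
All three derivatives are therefore negative for small $\epsilon$. ∎

### I Proofs of Corollaries 1–3

*Corollary 1.* The variables $\langle v,\nabla m(\mu^0;x_i)\rangle$ are centred, with variance $\sigma_\alpha^2\asymp1$ and bounded fourth moments. So $\langle\alpha,\Delta_n\rangle/\sigma_\alpha\Rightarrow N(0,1)$. When $\lambda=o(\sqrt n)$, Theorems 1–3 give, for each estimator $\tilde\mu$,
$$
\sqrt n\langle\alpha,\tilde\mu-\mu^0\rangle=\langle\alpha,\Delta_n\rangle+\sqrt n\,\gamma^j\{\partial_vg+o_P(1)\}+o_P(1).\tag{22}
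$$
Here $(j,g)$ is $(1,g^\circ)$ for $\hat\mu^\circ$ and $(1,g^\ddagger)$ for $\hat\mu^\ddagger$. For $\hat\mu^*$ it is $(1,g^*)$ in general and $(2,\beta)$ with equal weights. Thus $\sqrt n\gamma^j\to0$ is sufficient.

By rotation invariance, the columns of $\nabla g(\mu^0)$ lie in the span of the true means, and $\|V^{-1}\nabla g(\mu^0)\|$ does not depend on $n$. If this norm is nonzero, take $\alpha$ proportional to $V^{-1}\nabla g(\mu^0)$. Then $\partial_vg$ is a positive constant. Along any subsequence with $\sqrt n\gamma^j\to\kappa\in(0,\infty]$, the quantity in (22) either has a shifted normal limit or diverges. This proves necessity. For unequal weights, Proposition 1(1) supplies the nonzero gradient.

*Corollary 2.* By Theorem 2 and Chebyshev's inequality, the endpoints of the intervals in part (1) are within $O_P(n^{-1/2})$ of the corresponding mean. By (22), the distance from that mean to the truth is of exact order $\gamma\gg n^{-1/2}$. Part (2) follows from Corollary 1, because the $q^*$-variance of $\langle\alpha,\mu\rangle$ is $\{K+o_P(1)\}/n$. Part (3) follows from Corollary 1 and (2).

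*Corollary 3.* The operator $V$ commutes with orthogonal maps that fix $u$, and with the reflection of $u$ combined with an exchange of labels. The common fixed space of these symmetries is spanned by $h=(u,-u)$, so $h$ is an eigenvector of $V$. Direct differentiation gives $\langle h,Vh\rangle=\mathcal I$, and hence $V^{-1}(h/2)=h/\mathcal I$. Since $\vartheta(\mu)=\langle h/2,\mu\rangle$, the result follows from (21) and (22). ∎

## References

Bayle, P., Bayle, A., Janson, L. and Mackey, L. (2020). Cross-validation confidence intervals for test error. *NeurIPS*.

Blei, D. M., Kucukelbir, A. and McAuliffe, J. D. (2017). Variational inference: a review for statisticians. *J. Amer. Statist. Assoc.* 112.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.

Cui, C. and Xu, G. (2026). Marginal maximum likelihood estimation and asymptotic theory for latent variable models in high dimensions. arXiv:2609.16653.

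El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *Proc. Natl. Acad. Sci.* 110.

Han, W. and Yang, Y. (2019). Statistical inference in mean-field variational Bayes. arXiv:1911.01525.

Kale, S., Kumar, R. and Vassilvitskii, S. (2011). Cross-validation and mean-square stability. *Innovations in Computer Science*.

Katsevich, A. (2025). Improved dimension dependence in the Bernstein–von Mises theorem via a new Laplace approximation bound. *Inf. Inference*.

Katsevich, A. and Katsevich, A. (2026). High-dimensional Laplace asymptotics up to the concentration threshold. arXiv:2602.23151.

Katsevich, A. and Rigollet, P. (2024). On the approximation accuracy of Gaussian variational inference. *Ann. Statist.* 52.

Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

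Marin, J.-M., Mengersen, K. and Robert, C. P. (2005). Bayesian modelling and inference on mixtures of distributions. *Handbook of Statistics* 25.

Pham, T. M., Le, D. and Ho, N. (2026). Weak limits and phase transitions in variational inference for mixture models. arXiv:2612.16309.

Sáenz, M. and Sur, P. (2026). Characterizing finite-dimensional posterior marginals in high-dimensional GLMs via leave-one-out. arXiv:2601.00091.

Sartori, N. (2003). Modified profile likelihoods in models with stratum nuisance parameters. *Biometrika* 90.

Sheng, S., Wu, B., González-Sanz, A. and Nutz, M. (2025). Stability of mean-field variational inference. arXiv:2506.07856.

Tierney, L. and Kadane, J. B. (1986). Accurate approximations for posterior moments and marginal densities. *J. Amer. Statist. Assoc.* 81.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, B. and Titterington, D. M. (2005). Inadequacy of interval estimates corresponding to variational Bayesian approximations. *AISTATS*.

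Wang, Y. and Blei, D. M. (2019). Frequentist consistency of variational Bayes. *J. Amer. Statist. Assoc.* 114.

Watanabe, K. and Watanabe, S. (2006). Stochastic complexities of Gaussian mixtures in variational Bayesian approximation. *J. Mach. Learn. Res.* 7.

Yan, J., Xu, P. and Wang, T. (2025). Variational Bernstein–von Mises theorem with increasing parameter dimension. arXiv:2508.02585.

Zhong, C., Mukherjee, S. and Sen, B. (2025). Variational inference for latent variable models in high dimensions. arXiv:2506.01893.
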